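\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\vphi}{\vec\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\viol}{viol}

\title{Sparse Recovery Beyond Total Variation:\\ A Computational Threshold for Separable Nonlinear\\ Inverse Problems with Correlation Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

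\begin{document}
\maketitle

\begin{abstract}
In a separable nonlinear inverse problem, the data are a linear combination of features that depend nonlinearly on unknown parameters. Convex programming is known to recover the parameters if the correlation between features decays summably and the parameters are several correlation widths apart. We ask which of these assumptions is forced by computation. We consider a cube of side $L$ in a fixed dimension $p$, correlations that decay, together with their first derivatives in each variable, like $(\text{distance})^{-\alpha}$, and problems that are well posed at a given separation with a fixed condition number. For $\alpha>p$ we construct a convex program that achieves exact recovery at that very separation. Its worst-case error under bounded noise is within a factor arbitrarily close to two of that of the best estimator. For bounded amplitudes a discretization runs in polynomial time, with a degree that depends on the fixed constants. For $\alpha<p$ the same holds once the separation exceeds a constant times $L^{1-\alpha/p}$, and this exponent is optimal: for every smaller exponent, recovery is NP-hard under randomized reductions, even from noiseless data of a well-posed problem. As an application, signed heat sources in a smooth medium can be recovered by convex programming at any fixed separation from a sufficiently fine grid of sensors.
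\end{abstract}

\section{Introduction}

\subsection{Separable Nonlinear Inverse Problems}
Many instruments record a superposition of responses to a few unknown sources. In a \emph{separable nonlinear} (SNL) inverse problem the response to a source with parameter $\theta\in\R^p$ is a known feature vector $\vphi(\theta)\in\R^n$, and we observe
\begin{equation}\label{eq:data}
y=\sum_{i=1}^k c_i\vphi(\theta_i)+\zeta=\Phi\mu+\zeta,\qquad
\mu:=\sum_{i=1}^kc_i\delta_{\theta_i},\qquad \Phi\mu:=\int\vphi\,d\mu .
\end{equation}
The number $k$, the real amplitudes $c_i$, the parameters $\theta_i$ and the noise $\zeta$ are unknown. Deconvolution, heat-source localization and electroencephalography all have this form. The geometry of the problem is described by the correlation function
\[
\rho(\theta,\eta):=\ip{\vphi(\theta)}{\vphi(\eta)} .
\]

\subsection{Total-Variation Minimization}
Nearby features are almost parallel, so the incoherence assumptions of compressed sensing fail. Bernstein, Liu, Papadaniil and Fernandez-Granda~\cite{BLPF} proposed replacing them by \emph{correlation decay} and \emph{separation}. They proved, for $p=1$, that minimizing the total-variation (TV) norm recovers $\mu$ if $\rho$ is concave near the diagonal and bounded away from one elsewhere, if $\rho$ and its derivatives decay summably, and if the sources are far apart relative to the width of $\rho$.

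An SNL problem can be well posed without these properties. Heat sources at a fixed distance well below the diffusion length are stably determined by the data (Section~\ref{sec:heat}). In such cases nonlinear least squares, constrained to separated sources, is a stable estimator, but it is a nonconvex problem in $k(p+1)$ variables. This raises a basic question: \emph{which well-posed SNL problems can be solved efficiently?}

\subsection{Beyond Total Variation: Well-Posedness and Correlation Decay}
We answer this question for power-law decay, up to lower-order factors in the separation. Suppose that the parameters lie in $[0,L]^p$, that $\rho$ and its first derivatives in each variable are at most $A(1+|\theta-\eta|)^{-\alpha}$, and that the problem is well posed with condition number $\kappa$ for sources at distance at least $\Delta$. We keep $p,\alpha,A,\kappa$ fixed, and let $L$ and the number of sources grow. For bounded amplitudes, we prove the following.
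\begin{center}
\begin{tabular}{c|c|c}
Decay & Solvable in polynomial time & Not solvable in polynomial time\\
& by convex programming & unless $\mathrm{NP}=\mathrm{RP}$\\\hline
$\alpha>p$ & every $\Delta$ & \\
$\alpha=p$ & $\Delta\ge C_*(\log L)^{1/p}$ & \\
$\alpha<p$ & $\Delta\ge C_*L^{1-\alpha/p}$ & $\Delta\asymp L^\gamma$ with $\gamma<1-\alpha/p$
\end{tabular}
\end{center}
The two assumptions of~\cite{BLPF} therefore have very different roles. Large separation can be dispensed with: under summable decay, whenever \emph{some} estimator is stable, a convex program is almost as stable. Summability cannot be dispensed with: at any slower power law, no efficient method works for all well-posed problems unless the separation grows like a power of $L$.

The positive result comes from restoring incoherence. We cover the parameter space by overlapping windows and give each window its own copy of the features, tensored with a slowly rotating unit vector. Copies in different windows are almost orthogonal at short range because of these vectors, and at long range because of correlation decay. For the negative result we take an easy deconvolution problem and discard a few linear functionals of the data. They are chosen so that all separated signals remain stably identifiable, while recovering one of them solves an NP-hard problem.

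\subsection{Organization}
Section~\ref{sec:main} states the results and discusses related work. Sections~\ref{sec:proofrec} and~\ref{sec:proofhard} prove the recovery and hardness results. Section~\ref{sec:heat} treats heat-source localization. The appendix proves a lemma on binary codes.

\section{Main Results}\label{sec:main}

\subsection{Correlation Decay and Well-Posedness}
Throughout, $|\cdot|$ is the maximum norm on $\R^p$, $L\ge2$ and $\Delta\ge2$ are integers, $X:=[0,L]^p$, and $\vphi$ is continuously differentiable on $X$. Let $\cM_\Delta$ be the set of signed atomic measures on $X$ whose atoms are at least $\Delta$ apart. The requirement $\Delta\ge2$ only fixes the unit of length. The correlation function may be much wider than $\Delta$.

\begin{condition}[Decay]\label{c:decay}
For all $\theta,\eta\in X$ and all multi-indices $q,r$ of order at most one,
\[
|\partial_\theta^q\partial_\eta^r\rho(\theta,\eta)|\le A(1+|\theta-\eta|)^{-\alpha}.
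\]
\end{condition}

We measure errors at unit resolution. Let $\psi(x):=c_p\prod_{l=1}^p(1-4x_l^2)_+^3$, where $c_p$ is chosen so that $\|\psi\|_{L^2}=1$, and put
\[
\|h\|_\psi:=\|\psi*h\|_{L^2(\R^p)} .
\]
For separated measures this is equivalent to the usual $\ell_2$ error in the amplitudes and in the amplitude-weighted positions; see~\eqref{eq:pair}.

\begin{condition}[Well-posedness at separation $\Delta$]\label{c:wp}
For all $\mu,\mu'\in\cM_\Delta$,
\[
\|\mu-\mu'\|_\psi\le\kappa\,\|\Phi\mu-\Phi\mu'\|_2 .
\]
\end{condition}

This condition is necessary for stable recovery by any method. If it fails for some $\kappa$, then by scaling, for any $\xi>0$ there are $\mu,\mu'\in\cM_\Delta$ with $\|\Phi\mu-\Phi\mu'\|_2\le2\xi$ and $\|\mu-\mu'\|_\psi>2\kappa\xi$. Both are compatible with the data $\Phi(\mu+\mu')/2$ at noise level $\xi$. Hence \emph{every estimator has worst-case error larger than $\kappa\xi$}.

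\subsection{Exact Recovery for Well-Posed SNL Problems}
Define $\chi$ to be zero outside $[-1,1]$ and, for $t\in[0,1]$ and $s:=3t^2-2t^3$, set
\[
\chi(t):=\frac{1-s^2}{1+s^2},\qquad \chi(t-1):=\frac{2s}{1+s^2}.
\]
This function is $C^1$, and $\sum_{j\in\Z}\chi(t-j)^2=1$. Fix an integer $K\ge1$ and let $R:=K\Delta$. For $z\in Z:=\{0,\dots,\lceil L/R\rceil\}^p$ define a window and a cutoff by
\[
W_z:=X\cap(Rz+[-R,R]^p),\qquad \chi_z(\theta):=\prod_{l=1}^p\chi(\theta_l/R-z_l).
\]
Let $\cM^z$ be the set of measures in $\cM_\Delta$ supported in $W_z$. Each has at most $(2K+1)^p$ atoms.

Let $e_*$ and $e_z$, $z\in Z$, be orthonormal vectors. The vector $\vec\chi(\theta):=\sum_z\chi_z(\theta)e_z$ has unit norm. We define the \emph{lifted model} by
\begin{equation}\label{eq:lift}
v_z(\theta):=e_z+\chi_z(\theta)\big(e_*-\vec\chi(\theta)\big),\qquad
\Psi_zu:=\int\vphi(\theta)\otimes v_z(\theta)\,u(d\theta),\qquad Y:=y\otimes e_* .
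\end{equation}
Since $\sum_z\chi_zv_z=e_*$, we have
\begin{equation}\label{eq:truth}
\sum_z\Psi_z(\chi_z\mu)=\Phi\mu\otimes e_* .
\end{equation}
This suggests estimating the pieces $\chi_z\mu$ by minimizing the lifted least-squares cost
\begin{equation}\label{eq:F}
F(u):=\Big\|\sum_z\Psi_zu_z-Y\Big\|_2^2,\qquad u_z\in\cM^z .
\end{equation}

Each term in the expansion of $F$ involves at most two windows, so $F$ has a natural convex relaxation. Its variables are a finitely supported probability distribution $\pi_z$ on $\cM^z$ for each $z$, and a coupling $\pi_{zz'}$ of $\pi_z$ and $\pi_{z'}$ for each $z\ne z'$. The constraints on these variables are linear, and so is the cost:
\begin{equation}\label{eq:LP}
\underset{\pi}{\text{minimize}}\quad J(\pi):=\sum_z\E_{\pi_z}\big[\|\Psi_zu_z\|_2^2-2\ip{Y}{\Psi_zu_z}\big]
+\sum_{z\ne z'}\E_{\pi_{zz'}}\ip{\Psi_zu_z}{\Psi_{z'}u_{z'}}+\|Y\|_2^2 .
\end{equation}
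The estimate associated with $\pi$ is $\hat\mu(\pi):=\sum_z\chi_z\,\E_{\pi_z}u_z$.

\begin{theorem}\label{t:exact}
For all $p$, $\alpha>0$, $A$ and $\kappa$ there are constants $K$ and $C_*$ with the following property. Suppose that Conditions~\ref{c:decay} and~\ref{c:wp} hold, and that
\begin{equation}\label{eq:regime}
\alpha>p,\qquad\text{or}\quad\alpha=p\ \text{ and }\ \Delta\ge C_*(\log L)^{1/p},\qquad\text{or}\quad\alpha<p\ \text{ and }\ \Delta\ge C_*L^{1-\alpha/p}.
\end{equation}
If $\mu\in\cM_\Delta$ and $y=\Phi\mu$, then Problem~\eqref{eq:LP} has a unique solution $\pi$, and $\hat\mu(\pi)=\mu$.
\end{theorem}

The theorem does not restrict the number of sources, their signs or their dynamic range, and it imposes no shape on $\rho$ near the diagonal. The constant $K$ does not depend on $L$, $n$ or $\Delta$.

\subsection{Robustness to Noise}
\begin{theorem}\label{t:noise}
For each $\tau\in(0,1]$, the constants in Theorem~\ref{t:exact} can be chosen, depending also on $\tau$, so that the following holds under Conditions~\ref{c:decay}, \ref{c:wp} and~\eqref{eq:regime}. Let $y=\Phi\mu+\zeta$ with $\mu\in\cM_\Delta$ and $\|\zeta\|_2\le\xi$. Then there are feasible points with $J(\pi)\le\xi^2$, and all of them satisfy
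\[
\|\hat\mu(\pi)-\mu\|_\psi\le(2+\tau)\,\kappa\,\xi .
\]
\end{theorem}

If $\kappa$ is the smallest constant in Condition~\ref{c:wp}, no estimator has worst-case error below $\kappa\xi$. The bound is therefore optimal up to the factor $2+\tau$, for each individual model.

The lifted cost can also be minimized one window at a time. The authors of~\cite{BLPF} ask for cost functions that are amenable to descent methods. The next corollary provides one for exact block updates.

\begin{corollary}\label{c:descent}
Under the assumptions of Theorem~\ref{t:noise}, start from any $u^0\in\prod_z\cM^z$. Let $u_z^{t+1}$ minimize $F$ over $u_z\in\cM^z$, with the other windows fixed at $u^t$. Then
\[
\Big\|\sum_z\chi_zu_z^t-\mu\Big\|_\psi\le6\kappa\xi+2^{1-t}\kappa\Big(\sum_z\|\Phi(u_z^0-\chi_z\mu)\|_2^2\Big)^{1/2}.
\]
\end{corollary}

\subsection{Discretization}
In statements about running time, an algorithm is given $L$ and $\Delta$. It may query $y$, and $\vphi$ at rational points, to any requested precision.

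\begin{corollary}\label{c:poly}
Fix $p,\alpha,A,\kappa$. Under the assumptions of Theorem~\ref{t:noise}, suppose also that all $|c_i|\le1$. For any $\varepsilon\in(0,1)$, solving one finite linear program yields an estimate with $\|\hat\mu-\mu\|_\psi\le3\kappa\xi+\varepsilon$, in time polynomial in $n$, $L$ and $1/\varepsilon$.
\end{corollary}

\subsection{Hardness for SNL Problems with Slow Correlation Decay}
The exponent in~\eqref{eq:regime} cannot be improved by any efficient algorithm, unless $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}\label{t:hard}
For every $p$ there are constants $A$ and $\kappa$ with the following property. Let $0<\alpha<p$, let $0\le\gamma<1-\alpha/p$ be rational, and put $\Delta:=\max(128,\lceil L^\gamma\rceil)$. Consider the instances in which
\begin{itemize}
\item $n=O(L^p)$ and Condition~\ref{c:decay} holds;
\item Condition~\ref{c:wp} holds at separation $128$, and hence at separation $\Delta$;
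\item $y=\Phi\mu$, where $\mu\in\cM_\Delta$ has all amplitudes equal to one.
\end{itemize}
Suppose that a randomized algorithm runs in time polynomial in $L$ and, on each such instance, outputs with probability at least $2/3$ a finitely supported $\hat\mu$ with $\|\hat\mu-\mu\|_\psi\le1/3$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The degree of the polynomial in Corollary~\ref{c:poly} grows with $\kappa$, and some superpolynomial dependence is unavoidable. Multiplying the hard features by $(1+L)^{-\lceil\alpha'\rceil}$ gives models that satisfy Condition~\ref{c:decay} with any exponent $\alpha'>p$ and have $\kappa=L^{O(1)}$. So no algorithm is polynomial in both $L$ and $\kappa$, unless $\mathrm{NP}=\mathrm{RP}$.

\subsection{Related Work}
\subsubsection{Efficient Methods for SNL Problems}
Guarantees for TV minimization were obtained for super-resolution in~\cite{CF}, for deconvolution in~\cite{BF}, and for general models in~\cite{BLPF,PKP,BDDH}. They build dual certificates from curvature and decay of a kernel, and need a separation that is large relative to its width. TV minimization can fail at separations where the problem is well posed~\cite{FD}. Subspace methods~\cite{Moitra,FL} use the algebraic structure of Fourier data. Recent analyses of nonlinear least squares~\cite{KFL,MFP} describe a basin around the solution. In one respect our assumptions are stronger than those of~\cite{BLPF}, which only concern correlations centered on the true support.

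\subsubsection{Ideal Decoders and Model-Based Recovery}
The equivalence between inequalities like Condition~\ref{c:wp} and the existence of a stable, possibly intractable, decoder is known~\cite{Bourrier}. Efficient methods for structured sparsity assume that the operator is close to an isometry on the model~\cite{BCDH,Blumensath}, or that its coherence is small~\cite{PSE}. We allow any fixed condition number. Our lifting draws on quadratic partitions of unity~\cite{Simon} and on Sj\"ostrand's observation that localized operators almost commute with slowly varying cutoffs~\cite{Sjostrand}. It produces a form of block incoherence~\cite{EKB}. Problem~\eqref{eq:LP} is the standard pairwise relaxation of a graphical model~\cite{WJ}, applied to the lifted cost.

\subsubsection{Hardness of Sparse Recovery}
Sparse approximation and regression are hard in general~\cite{Natarajan,FKT,ZWJ,GVV}. Theorem~\ref{t:hard} differs from these results in requiring a constant condition number on the whole signal class, together with prescribed correlation decay. Its proof uses probabilistically checkable proofs~\cite{ALMSS,BGHSV}, in the strong and canonical form studied in~\cite{GS,GGK,Paradise}. Encoding quadratic equations in a tensor code follows~\cite{AK}.

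\section{Proof of the Recovery Results}\label{sec:proofrec}
In this section $C$ denotes constants that depend only on $p$ and $\alpha$.

\subsection{Incoherence of the Lifted Model}
A difference of separated measures need not be separated, but it splits into pairs.

\begin{lemma}\label{l:pairs}
Every $h\in\cM_\Delta-\cM_\Delta$ is a sum of measures $h_a$, each supported on the endpoints of a segment $I_a\subset X$ of length less than one, with the following properties.
\begin{enumerate}
\item At each point at most one $\psi*h_a$ is nonzero. In particular $\|h\|_\psi^2=\sum_a\|h_a\|_\psi^2$.
\item For every $f\in C^1$, $\ |\int f\,dh_a|\le C\|h_a\|_\psi\sup_{I_a}(|f|+|\nabla f|)$.
\item Each cube $Q_j:=\Delta(j+[0,1)^p)$, $j\in\Z^p$, contains endpoints of at most two segments.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=\mu-\mu'$. Pair an atom of $\mu$ with an atom of $\mu'$ if their distance is less than one. Since $\Delta\ge2$, each atom is in at most one pair. Each pair, and each unpaired atom, gives a measure $h_a=c\delta_\theta-c'\delta_{\theta'}$; for an unpaired atom, $\theta=\theta'$ and one amplitude is zero. Atoms of different $h_a$ are at least one apart, which gives the first claim. The third holds because $Q_j$ contains at most one atom of each measure.

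Let $g(x):=\ip{\psi}{\psi(\cdot-x)}\in[0,1]$. Plancherel's identity gives $1-g(x)\asymp|x|^2$ for $|x|\le1$. Hence
\begin{equation}\label{eq:pair}
\|h_a\|_\psi^2=\tfrac{1+g(\theta-\theta')}2(c-c')^2+\tfrac{1-g(\theta-\theta')}2(c+c')^2\asymp(c-c')^2+(c+c')^2|\theta-\theta'|^2 .
\end{equation}
The second claim follows from $2\int f\,dh_a=(c-c')(f(\theta)+f(\theta'))+(c+c')(f(\theta)-f(\theta'))$.
\end{proof}

The next lemma is the main step. It also holds for features with values in a Hilbert space.

\begin{lemma}\label{l:inc}
Under Condition~\ref{c:decay} there are numbers $\epsilon_{zz'}=\epsilon_{z'z}\ge0$ such that, for all $h\in\cM^z-\cM^z$ and $h'\in\cM^{z'}-\cM^{z'}$,
\begin{equation}\label{eq:inc}
\big|\ip{\Psi_zh}{\Psi_{z'}h'}-\mathbf 1_{z=z'}\ip{\Phi h}{\Phi h'}\big|\le\epsilon_{zz'}\|h\|_\psi\|h'\|_\psi ,
\end{equation}
and
\begin{equation}\label{eq:eps}
\max_z\sum_{z'}\epsilon_{zz'}\le\epsilon:=CA\Big(\frac1K+\Delta^{-\alpha}\sum_{1\le r\le L/\Delta}r^{p-1-\alpha}\min\Big(1,\frac rK\Big)\Big).
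\end{equation}
\end{lemma}
\begin{proof}
The vector $v_z(\theta)$ is the image of $e_z$ under the reflection that exchanges $\vec\chi(\theta)$ and $e_*$. For each fixed $\theta$, the vectors $v_z(\theta)$ are therefore orthonormal. The cutoffs have bounded overlap, so $\|\partial_lv_z\|_2\le C/R$. The left side of~\eqref{eq:inc} equals $|\iint N\,dh\,dh'|$, where
\[
N(\theta,\eta):=\rho(\theta,\eta)\big(\ip{v_z(\theta)}{v_{z'}(\eta)}-\mathbf 1_{z=z'}\big).
\]
The second factor is bounded by two and vanishes when $\theta=\eta$. Its first and mixed derivatives are at most $C/R$. Hence, for $q,r$ of order at most one,
\begin{equation}\label{eq:N}
|\partial_\theta^q\partial_\eta^rN(\theta,\eta)|\le CA(1+|\theta-\eta|)^{-\alpha}\min\Big(1,\frac{1+|\theta-\eta|}R\Big).
\end{equation}

Decompose $h$ and $h'$ by Lemma~\ref{l:pairs}, and assign each piece to a cube containing one of its endpoints. Let $n_j$ be the sum of $\|h_a\|_\psi$ over the pieces of $h$ assigned to $Q_j$, and define $n'_j$ in the same way. Then $\sum_jn_j^2\le2\|h\|_\psi^2$, and likewise for $h'$. If $\theta$ and $\eta$ lie on segments assigned to $Q_j$ and $Q_{j'}$, and $i=j-j'$, then $|i|\le L/\Delta$ and
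\[
\Delta(|i|-2)\le|\theta-\eta|\le\Delta(|i|+2).
\]
Applying the second claim of Lemma~\ref{l:pairs} in each variable and using~\eqref{eq:N}, we obtain
\[
\Big|\iint N\,dh\,dh'\Big|\le\sum_{j,j'}b(j-j')\,n_jn'_{j'},\qquad
b(i):=\begin{cases}CA/K,&|i|\le2,\\ CA(\Delta|i|)^{-\alpha}\min(1,|i|/K),&3\le|i|\le L/\Delta,\\0,&\text{otherwise.}\end{cases}
\]
Only indices with $|j-Kz|\le K$ and $|j'-Kz'|\le K$ contribute. By Young's inequality, \eqref{eq:inc} holds with
\[
\epsilon_{zz'}:=2\sum_{i:\ |i-K(z-z')|\le2K}b(i).
\]
For fixed $z$, each $i$ appears for at most $5^p$ values of $z'$. This proves~\eqref{eq:eps}.
\end{proof}

\subsection{Proof of Theorems~\ref{t:exact} and~\ref{t:noise}}
Put $\lambda:=\tau/5$. If $\alpha>p$, the inequality $\min(1,r/K)\le(r/K)^\vartheta$ with $\vartheta:=\min(\alpha-p,1)/2$ gives $\epsilon\le CAK^{-\vartheta}$. If $\alpha=p$, then $\epsilon\le CA(K^{-1}+\Delta^{-p}\log L)$. If $\alpha<p$, then $\epsilon\le CA(K^{-1}+\Delta^{-p}L^{p-\alpha})$. In all three cases we can choose $K$ and $C_*$ so that~\eqref{eq:regime} implies $\kappa^2\epsilon\le\lambda$.

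We also apply Lemma~\ref{l:inc} to the reference features $\psi(\cdot-\theta)\in L^2$, which satisfy Condition~\ref{c:decay} with exponent $p+1$. We take $K$ so large that their value of $\epsilon$ is at most $\lambda$. For any model, the $e_*$-component of $\sum_z\Psi_zh_z$ is $\Phi(\sum_z\chi_zh_z)$. For the reference features this gives
\begin{equation}\label{eq:glue}
\Big\|\sum_z\chi_zh_z\Big\|_\psi^2\le(1+\lambda)\sum_z\|h_z\|_\psi^2\le(1+\lambda)\kappa^2\sum_z\|\Phi h_z\|_2^2
\end{equation}
whenever $h_z\in\cM^z-\cM^z$; the last step is Condition~\ref{c:wp}. For the given features, Lemma~\ref{l:inc} and Condition~\ref{c:wp} give
\begin{equation}\label{eq:upper}
\Big\|\sum_z\Psi_zh_z\Big\|_2^2\le(1+\lambda)\sum_z\|\Phi h_z\|_2^2 .
\end{equation}

Multiplying by a cutoff preserves separation, so $\chi_z\mu\in\cM^z$. By~\eqref{eq:truth}, the point masses at these measures have cost $\|\zeta\|_2^2\le\xi^2$. Now let $\pi$ be any feasible point, and put
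\[
h_z:=u_z-\chi_z\mu,\qquad T^2:=\sum_z\E\|\Phi h_z\|_2^2 .
\]
Substitute into~\eqref{eq:LP}. Using~\eqref{eq:truth} and the fact that $\pi_{zz'}$ has marginals $\pi_z$ and $\pi_{z'}$, we find
\[
J(\pi)=\sum_z\E\|\Psi_zh_z\|_2^2+\sum_{z\ne z'}\E\ip{\Psi_zh_z}{\Psi_{z'}h_{z'}}-2\Big\langle\zeta\otimes e_*,\sum_z\Psi_z\E h_z\Big\rangle+\|\zeta\|_2^2 .
\]
The error in~\eqref{eq:inc} is at most $\frac12\kappa^2\epsilon_{zz'}(\|\Phi h_z\|_2^2+\|\Phi h_{z'}\|_2^2)$, whose expectation depends only on the marginals. The first two sums therefore add up to at least $(1-\lambda)T^2$. Next draw the $u_z$ independently from the $\pi_z$, and apply Jensen's inequality to~\eqref{eq:upper} and~\eqref{eq:glue}. This yields
\begin{equation}\label{eq:key}
J(\pi)\ge(1-\lambda)T^2-2\sqrt{1+\lambda}\,T\|\zeta\|_2+\|\zeta\|_2^2,\qquad
\|\hat\mu(\pi)-\mu\|_\psi\le\sqrt{1+\lambda}\,\kappa T .
\end{equation}

If $\zeta=0$, then $J\ge0$, with equality only if $T=0$. By Condition~\ref{c:wp}, each $\pi_z$ is then the point mass at $\chi_z\mu$. This proves Theorem~\ref{t:exact}.

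Suppose now that $J(\pi)\le\xi^2$. If $T\ge\xi$, the lower bound in~\eqref{eq:key} is a decreasing function of $\|\zeta\|_2\in[0,\xi]$. We may then replace $\|\zeta\|_2$ by $\xi$, which gives $T\le2\sqrt{1+\lambda}\,\xi/(1-\lambda)$. This bound is also true if $T<\xi$. Since $2(1+\lambda)/(1-\lambda)\le2+\tau$, Theorem~\ref{t:noise} follows.\qed

\subsection{Proof of Corollary~\ref{c:descent}}
The minimizers exist, because the positions range over a compact set and $\|\Psi_zu\|_2^2\ge(1-\lambda)\kappa^{-2}\|u\|_\psi^2$ on $\cM^z$. Put $h_z^t:=u_z^t-\chi_z\mu$ and $T_t^2:=\sum_z\|\Phi h_z^t\|_2^2$. Comparing $u_z^{t+1}$ with $\chi_z\mu$ gives
\[
\|\Psi_zh_z^{t+1}\|_2^2\le2\Big\langle\Psi_zh_z^{t+1},\ \zeta\otimes e_*-\sum_{z'\ne z}\Psi_{z'}h^t_{z'}\Big\rangle .
\]
Sum over $z$ and use~\eqref{eq:inc} and~\eqref{eq:upper}. The result is $(1-\lambda)T_{t+1}\le2\sqrt{1+\lambda}\,\xi+2\lambda T_t$. Since $\lambda\le1/5$, we obtain $T_t\le2^{-t}T_0+5\sqrt{1+\lambda}\,\xi$. Inequality~\eqref{eq:glue} completes the proof.\qed

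\subsection{Proof of Corollary~\ref{c:poly}}
Let $1/g$ be a positive integer. Round the coordinates of the atoms of $\mu$ down to $g\Z$, and round the amplitudes toward zero to $g\Z$. Since $\Delta\in g\Z$, the resulting measure $\tilde\mu$ is still $\Delta$-separated. The features and their first derivatives have norm at most $\sqrt A$, so
\[
\|\mu-\tilde\mu\|_\psi+\|\Phi\mu-\Phi\tilde\mu\|_2\le\omega:=C(1+\sqrt A)L^pg .
\]
Restrict $u_z$ in~\eqref{eq:LP} to the measures $\chi_z\sigma$, where $\sigma\in\cM^z$ has positions in $g\Z^p$ and amplitudes in $g\Z\cap[-1,1]$. There are at most $(CL/g)^{(p+1)(2K+1)^p}$ of these, so the restricted problem is a linear program of size polynomial in $L/g$. The point masses at $\chi_z\tilde\mu$ are feasible and have cost at most $(\xi+\omega)^2$. Compute the coefficients accurately enough to change $J$ by at most $g^2$. A minimizer then has $J\le(\xi+\omega+2g)^2$. Theorem~\ref{t:noise}, applied to $\tilde\mu$, bounds its error by $3\kappa(\xi+\omega+2g)+\omega$. It remains to take $g$ to be a small multiple of $\varepsilon L^{-p}$.\qed

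\section{Proof of the Hardness Result}\label{sec:proofhard}
Valiant and Vazirani~\cite{VV} proved that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one. Introducing a variable for each gate turns such a formula into a system of quadratic equations over $\F_2$ with exactly one solution. We first reduce this problem to a finite-dimensional recovery problem.

\begin{proposition}[Proof in Section~\ref{sec:core}]\label{p:core}
There are an absolute constant $\kappa_0\ge1$ and a polynomial-time algorithm with the following property. Given a quadratic system over $\F_2$ with exactly one solution, it outputs sets $\Lambda_1,\dots,\Lambda_m$ of size at most $64$, a rational subspace $\cN\subset\bigoplus_i\R^{\Lambda_i}$ and a rational vector $x^0$ such that:
\begin{enumerate}
\item $x^0+\cN$ contains a vector $x^*$ whose blocks are standard basis vectors, and from which the solution can be computed in polynomial time;
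\item $\|h\|_2\le\kappa_0\dist(h,\cN)$ for every vector $h$ with at most two nonzero entries in each block.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{t:hard}}
Here $c$ and $C$ denote positive constants that depend only on $p$. Increasing $\alpha$ slightly, we may assume that it is rational.

\paragraph{An easy model.}
Let $1/s$ be an integer, and let $\vphi_0(\theta)$ have the entries $\psi(x-\theta)/c_p$ for $x\in s\Z^p\cap[-1,L+1]^p$. Since $\psi\in C^2$, Lemma~\ref{l:pairs} bounds $\psi*h_a$ and its gradient by $C\|h_a\|_\psi$. The Riemann sum of $(\psi*h_a)^2$ therefore has relative error at most $Cs$. We fix $s$ small enough that
\begin{equation}\label{eq:easy}
\|\Phi_0h\|_2\ge c\|h\|_\psi\qquad\text{for all }h\in\cM_2-\cM_2 .
\end{equation}
The correlation function $\rho_0$ of this model vanishes for $|\theta-\eta|\ge1$, and its first and mixed derivatives are bounded.

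\paragraph{Planting many copies.}
Take $\cN$ and $x^0$ from Proposition~\ref{p:core}. Since $p(1-\gamma)>\alpha$, we can choose $L=m^{O(1)}$ so that
\[
M:=\big\lfloor(L/4\Delta)^p/m\big\rfloor\ge(1+L)^\alpha .
\]
Choose distinct points $b_{j,i}\in2\Delta\Z^p\cap[0,L-126]^p$ for $j\le M$ and $i\le m$. Number the elements of $\Lambda_i$ by $a=0,1,\dots$, and call $\theta_{j,i,a}:=b_{j,i}+(2a,0,\dots,0)$ a \emph{site}. The sites with the same $(j,i)$ form a \emph{cluster}. The features $\vphi_0$ at the sites are orthogonal and have a common norm $w_0\ge c$. Define
\[
U_jx:=\sum_{i,a}x_i(a)\,\vphi_0(\theta_{j,i,a}),\qquad U:=\sum_{j=1}^MU_j .
\]
Let $\Pi$ be the orthogonal projection onto $U\cN$. The hard model is
\[
\vphi(\theta):=(I-\Pi)\,\vphi_0(\theta).
\]
It can be evaluated exactly at rational points in polynomial time.

\paragraph{Decay.}
A vector in $U\cN$ repeats each of its coordinates at $M$ sites. Hence the projection under $\Pi$ of a normalized site feature has norm at most $M^{-1/2}$. A point $\theta$ is at distance less than one from at most one site, and $\partial^q\vphi_0(\theta)$ is orthogonal to the features of all other sites. It follows that $\|\Pi\,\partial^q\vphi_0(\theta)\|_2\le CM^{-1/2}$. Since $\rho(\theta,\eta)=\rho_0(\theta,\eta)-\ip{\Pi\vphi_0(\theta)}{\Pi\vphi_0(\eta)}$, we obtain
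\[
|\partial^q_\theta\partial^r_\eta\rho(\theta,\eta)|\le C\,\mathbf 1_{|\theta-\eta|<1}+C(1+L)^{-\alpha}.
\]
This implies Condition~\ref{c:decay} with a constant $A$ that depends only on $p$.

\paragraph{Well-posedness.}
Any two points at distance less than one from a given cluster are less than $128$ apart. A measure in $\cM_{128}$ therefore correlates with at most one site of each cluster. For $h\in\cM_{128}-\cM_{128}$ we can thus write $\Phi_0h=\sum_jU_jh^j+h^\perp$. Here $h^\perp$ is orthogonal to all site features, and each $h^j$ has at most two nonzero entries per block. Then
\[
\|\Phi h\|_2^2=\|h^\perp\|_2^2+w_0^2\min_{x\in\cN}\sum_j\|h^j-x\|_2^2
\ge\|h^\perp\|_2^2+\frac{w_0^2}{\kappa_0^2}\sum_j\|h^j\|_2^2\ge\frac{\|\Phi_0h\|_2^2}{\kappa_0^2}.
\]
Together with~\eqref{eq:easy}, this is Condition~\ref{c:wp} at separation $128$.

\paragraph{The data.}
Let $\mu:=\sum_{j,i,a}x_i^*(a)\delta_{\theta_{j,i,a}}$. It has one unit atom per cluster, and its separation is at least $2\Delta-126\ge\Delta$. Since $x^*-x^0\in\cN$, we have $\Phi\mu=(I-\Pi)Ux^0$, which we can compute without knowing $x^*$. If $\|\hat\mu-\mu\|_\psi\le1/3$, then rounding $\ip{\psi*\hat\mu}{\psi(\cdot-\theta_{1,i,a})}$ to the nearest integer gives $x_i^*(a)$. This solves the quadratic system, so $\mathrm{NP}=\mathrm{RP}$.\qed

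\subsection{Proof of Proposition~\ref{p:core}}\label{sec:core}
The second claim of the proposition concerns all sparse vectors, including those unrelated to the solution, so it does not follow from uniqueness of the solution. To handle such vectors we need an encoding that is checked by local \emph{linear} constraints. We write $\wt$ for relative Hamming weight and $[N]:=\{1,\dots,N\}$. A binary linear code has distance at least $\delta$ if all its nonzero words have weight at least $\delta$.

\begin{definition}
A \emph{tester} of length $\ell$ on a finite set $V$ is a list of \emph{views}, which together cover $V$. A view $t$ is a tuple $(t_1,\dots,t_\ell)\in V^\ell$ with a subspace $\cC_t\subset\F_2^\ell$. For $w\in\F_2^V$ let $w_t:=(w_{t_1},\dots,w_{t_\ell})$, and put
\[
\wt(w):=\E_t\wt(w_t),\qquad\viol(w):=\E_t\dist(w_t,\cC_t),\qquad\hat\cC:=\{w:\viol(w)=0\}.
\]
Here $t$ is uniform in the list, and distances between words are measured by $\wt$. It is a \emph{$\beta$-tester} for a subspace $\cC\subset\F_2^N$ if $[N]\subset V$ and:
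\begin{enumerate}
\item[(T1)] restriction to $[N]$ is a bijection from $\hat\cC$ to $\cC$, and $\wt(w)\ge\beta\wt(w|_{[N]})$ for all $w$;
\item[(T2)] $\viol(w)\ge\beta\dist(w,\hat\cC)$ for all $w$;
\item[(T3)] every $\cC_t$ has distance at least $\beta$.
\end{enumerate}
\end{definition}

\begin{lemma}[Proof in Appendix~\ref{app}]\label{l:tester}
For every $\delta>0$ there is $\beta\in(0,1]$ such that, from a basis of any $\cC\subset\F_2^N$ with $N\ge4$ and distance at least $\delta$, a $\beta$-tester for $\cC$ of length five can be computed in polynomial time.
\end{lemma}

We also use binary linear codes of every dimension, with linear length and distance at least an absolute constant $\delta_0$, that are computable in polynomial time~\cite{Justesen}. Below, $c$ and $C$ are positive absolute constants.

\paragraph{Step 1: a constraint system.}
Replace each monomial $s_is_j$ of the quadratic system by the entry $S_{ij}$ of a symmetric matrix, and each $s_i$ by $S_{ii}$. This gives affine equations for $S$. A symmetric binary matrix of rank at most one has the form $ss^T$, so exactly one solution $S$ has rank at most one. Let $E$ be a generator matrix of a code of distance at least $\delta_0$. As $S$ ranges over all solutions, the matrices $ESE^T$ form an affine space $B_0+\cC$, and $\cC$ has distance at least $\delta_0^2$. Let $V$ and $\hat\cC$ come from the tester for $\cC$ in Lemma~\ref{l:tester}. By (T1), $\hat\cC$ has distance at least $\beta\delta_0^2$.

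If $B=ESE^T$ has rank at least two, then a $2\times2$ minor with independent uniform indices is nonzero with probability at least $\delta_0^4$. To see this, take independent columns $b,b'$, which are codewords. With probability at least $\delta_0$ the first row index $u$ has $b_u=1$. With probability at least $\delta_0$ the second lies in the support of the nonzero codeword $b'+b'_ub$. The two rows are then independent codewords, and the same argument applies to the column indices.

Form a list of constraints on $w\in\F_2^V$, using repetitions so that each of the following two kinds makes up half of it. The \emph{linear} constraints are $w_t\in\cC_t$. The \emph{minor} constraints say that a $2\times2$ minor of $B_0+w|_{[N]}$ vanishes; we repeat a variable so that they also have length five. Exactly one word $w^*$ satisfies them all. Let $\nu(w)$ be the fraction of constraints that $w$ violates. We claim that
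\begin{equation}\label{eq:strong}
\nu(w)\ge c\wt(w+w^*).
\end{equation}
Let $w'\in\hat\cC$ be closest to $w$. By (T2), $\nu(w)\ge\frac\beta2\wt(w+w')$, which proves the claim if $w'=w^*$. Otherwise $w'$ violates a fraction at least $\delta_0^4$ of the minor constraints. By (T1), $2\nu(w)\ge\delta_0^4-4\wt(w+w')/\beta$. The two bounds together give $\nu(w)\ge c$, and~\eqref{eq:strong} follows.

\paragraph{Step 2: the subspace.}
A \emph{block} is a pair $i=(t,u)$, where $t$ runs over the constraints and $u$ runs over all entries of all views, with multiplicity. Thus $\E_uw_u=\wt(w)$. The set $\Lambda_i$ consists of the \emph{labels} $a=(a_0,\dots,a_5)\in\{0,1\}^6$ such that $(a_1,\dots,a_5)$ satisfies $t$. Each block has eleven \emph{ports}. A port has a name and a function $P:\Lambda_i\to\{0,1\}$, as follows, for $1\le j\le5$:
\[
\text{name }u:\ P(a)=a_0;\qquad\text{name }t_j:\ P(a)=a_j;\qquad\text{name }(t_j,u):\ P(a)=a_ja_0 .
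\]
The value of a real vector $x$ at this port is $\sum_ax_i(a)P(a)$. We call $x$ \emph{consistent} if ports with the same name have the same value. Let $\cN$ be the space of consistent vectors whose blocks all sum to zero.

Let $x^*$ select the label $(w^*_u,w^*_t)$ in block $(t,u)$. This vector is consistent, its blocks sum to one, and it determines the solution of the quadratic system. By linear algebra we can find some consistent $x^0$ whose blocks sum to one. Then $x^*-x^0\in\cN$, which proves the first claim.

\paragraph{Step 3: differences of labels.}
Let $f$ assign a value in $\{0,\pm1\}$ to each name. Call a block \emph{explained} if it has labels $a,b$, possibly equal, such that $f$ takes the value $P(a)-P(b)$ at the name of each port. Define $D\in\F_2^V$ by $D_v:=|f(v)|$. We claim that
\begin{equation}\label{eq:comb}
\#\{\text{blocks containing a variable }v\text{ with }D_v=1\}\le C\,\#\{\text{unexplained blocks}\}.
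\end{equation}
By (T1) the left side is at most $Cm\wt(D)$. It therefore suffices to show that a fraction at least $c\wt(D)$ of the blocks is unexplained.

Suppose first that $\wt(D)\le\beta\delta_0^2/2$, so that $\dist(D,\hat\cC)=\wt(D)$. If $t$ is linear and $(t,u)$ is explained, then $D_t$ is a sum of two elements of $\cC_t$, so $D_t\in\cC_t$. By (T2), a fraction at least $\beta\wt(D)/2$ of the blocks is unexplained.

Suppose next that $\wt(D)>\beta\delta_0^2/2$. For each $u$ with $D_u=1$, define a word by $w^u_v:=|f(v,u)|$. If $(t,u)$ is explained by $a$ and $b$, then $\{a_0,b_0\}=\{0,1\}$. Hence $w^u_t$ and $(w^u+D)_t$ are $(a_1,\dots,a_5)$ and $(b_1,\dots,b_5)$ in some order, and both satisfy $t$. On the other hand, \eqref{eq:strong} gives $\nu(w^u)+\nu(w^u+D)\ge c\wt(D)$. Averaging over $u$ shows that a fraction at least $c\wt(D)^2/2$ of the blocks is unexplained. Since $\wt(D)$ is bounded below, this proves~\eqref{eq:comb}.

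\paragraph{Step 4: real amplitudes.}
Let $h$ have at most two nonzero entries per block. Let $x\in\cN$ be closest to $h$, and put $r:=\|h-x\|_2$. The vector of block sums of $h$ has norm at most $8r$. In each nonzero block, subtract the block sum from one of the nonzero entries. We obtain a vector $h'$ with $\|h-h'\|_2\le8r$, whose blocks have the form $\sigma_i(e_{a^i}-e_{b^i})$. Here $\sigma_i\ge0$, and $a^i\ne b^i$ whenever $\sigma_i>0$.

At each port, let $g$ be the value of $h'$ and $f$ the value of $x$. Then $f$ depends only on the name, $g\in\{0,\pm\sigma_i\}$, and $\sum_{\text{ports}}(g-f)^2\le Cr^2$. For $s>0$ put $H_s(f):=\operatorname{sign}(f)\mathbf 1_{f^2>s}$. Considering equal and opposite signs separately gives
\[
\int_0^\infty\mathbf 1_{H_s(g)\ne H_s(f)}\,ds\le|g-f|\,(|g|+|f|).
\]
Let $B(s)$ count the blocks with a port at which $H_s(g)\ne H_s(f)$. Every other block is explained for the function $H_s(f)$: by $a^i,b^i$ if $\sigma_i^2>s$, and by two equal labels otherwise. In the first case it also contains a variable at which $H_s(f)\ne0$. By~\eqref{eq:comb}, $\#\{i:\sigma_i^2>s\}\le CB(s)$. Integrating over $s$, we obtain
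\[
\|h'\|_2^2=2\sum_i\sigma_i^2\le C\sum_{\text{ports}}|g-f|\,(2|g|+|g-f|)\le C\,(r\|h'\|_2+r^2).
\]
Hence $\|h'\|_2\le Cr$ and $\|h\|_2\le Cr$, which is the second claim.\qed

\section{Application to Heat-Source Localization}\label{sec:heat}
Heat-source localization with variable conductivity is studied numerically in~\cite{BLPF}. We verify our conditions for this problem on $\R^p$. Let the conductivity $a$ be smooth, bounded and bounded away from zero, with bounded derivatives of all orders. Let $G(x,\theta)$ be the heat kernel of $\mathcal L:=\nabla\cdot a\nabla$ at a fixed time $T>0$.

\begin{proposition}\label{p:heat}
There are $s,b,A,\kappa>0$, depending only on $p$, $a$ and $T$, such that for every $L$ the model
\[
\vphi(\theta):=s^{p/2}\big(G(x,\theta)\big)_{x\in s\Z^p\cap[-b,L+b]^p}
\]
satisfies Condition~\ref{c:decay} with $\alpha=p+1$ and Condition~\ref{c:wp} with $\Delta=2$.
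\end{proposition}

Theorems~\ref{t:exact} and~\ref{t:noise} therefore apply. Since $T$ is arbitrary, the separation can be any fixed fraction of the diffusion length. The sensor spacing and the window size do not depend on the number of sources.

\begin{proof}
Constants may depend on $p$, $a$ and $T$. The classical bounds $|\partial_x^q\partial_\theta^rG(x,\theta)|\le Ce^{-|x-\theta|^2/C}$ \cite{Friedman} give Condition~\ref{c:decay}, uniformly in $s\le1$ and $b$.

Let $h\in\cM_2-\cM_2$ and $u:=e^{T\mathcal L}h$. Let $h_j$ be the pieces from Lemma~\ref{l:pairs}, and let $\theta_j$ be an endpoint of each. Then $|u(x)|+|\nabla u(x)|\le C\sum_j\|h_j\|_\psi e^{-|x-\theta_j|^2/C}$, and the points $\theta_j$ have bounded density. Comparing the Riemann sum with the integral gives
\begin{equation}\label{eq:riemann}
\big|\|\Phi h\|_2^2-\|u\|_{L^2}^2\big|\le C(s+e^{-b})\|h\|_\psi^2 .
\end{equation}

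Put $N_r:=\|(I-\mathcal L)^{-r}h\|_{L^2}$. By elliptic regularity and duality, $N_r\asymp\|h\|_{H^{-2r}}$ for positive integers $r$. Lemma~\ref{l:pairs} and the Sobolev embedding on unit cubes give $N_{p+1}\le C\|h\|_\psi$. The same lemma gives $\|\nabla(\psi*h)\|_{L^2}\le C\|h\|_\psi$. At least half of the energy of $\psi*h$ therefore lies in a fixed ball of frequencies. Since $\hat\psi$ is bounded, it follows that $N_{p+2}\ge c\|h\|_\psi$. Splitting the spectrum of $-\mathcal L$ at a level $\Lambda$ gives
\[
N_{p+2}^2\le e^{2T\Lambda}\|u\|_{L^2}^2+\Lambda^{-2}N_{p+1}^2 .
\]
For a large constant $\Lambda$ we conclude that $\|u\|_{L^2}\ge c\|h\|_\psi$. By~\eqref{eq:riemann}, Condition~\ref{c:wp} holds for small $s$ and large $b$.
\end{proof}

\section{Conclusion and Future Work}
Consider SNL problems in fixed dimension with a fixed condition number and correlation decay of order $\alpha$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the separation needed for efficient recovery grows with the size of the domain with exponent exactly $\max(0,1-\alpha/p)$. A convex program attains this exponent, and for $\alpha>p$ it succeeds whenever the problem is well posed.

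Several questions remain. We do not know the complexity at $\alpha=p$ for bounded separation. Our program enumerates configurations in windows that hold up to $(2K+1)^p$ sources, so it is not a practical method as it stands. It would be useful to know when the block updates in Corollary~\ref{c:descent} can be replaced by cheap local solvers. Finally, the hardness result is a worst-case statement, and physical models with slowly decaying correlations may be easier.

\appendix
\section{Proof of Lemma~\ref{l:tester}}\label{app}
The construction follows~\cite{ALMSS,BGHSV}, and closely related statements appear in~\cite{GS,GGK,Paradise}. We give a proof because we need linearity, uniqueness and polynomial-time construction together. We use two classical results, in which $C_0\ge2$ is an absolute constant.
\begin{itemize}
\item \emph{Linearity test}~\cite{BLR}. An $\F_2$-valued function $f$ on a finite $\F_2$-vector space is within relative distance $C_0\Pr_{r,r'}[f(r)+f(r')\ne f(r+r')]$ of a linear function.
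\item \emph{Low-degree test}~\cite{ALMSS,FS}. Let $\F$ be a finite field with $|\F|\ge C_0d^3$, and let $f:\F^r\to\F$. Suppose that the restriction of $f$ to a uniformly random line has expected relative distance $\epsilon$ from the univariate polynomials of degree at most $d$. Then $f$ is within $C_0\epsilon$ of a polynomial of total degree at most $d$.
\end{itemize}
The second result extends to vector-valued $f$, with constant $8C_0$. This is trivial if $C_0\epsilon\ge1/8$. Otherwise each linear combination $\lambda\cdot f$ is within $C_0\epsilon$ of a polynomial $P_\lambda$. Nonzero polynomials of degree at most $d$ vanish on at most half of the points, so $\lambda\mapsto P_\lambda$ is linear, say $P_\lambda=\lambda\cdot P$. Averaging over $\lambda$ gives $\dist(f,P)\le2C_0\epsilon$.

\paragraph{Step 1: length five and exponential size.}
Let $\cC\subset\F_2^N$ be any subspace. For $r\in\F_2^N$ let $\bar r$ be the functional $c\mapsto r\cdot c$ on $\cC$, and let $V$ be the disjoint union of $[N]$ and the dual space of $\cC$. For each $(i,r,r')\in[N]\times\F_2^N\times\F_2^N$, take the view on five variables defined by
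\[
w_{\bar r}+w_{\bar r'}=w_{\overline{r+r'}},\qquad w_i=w_{\bar r}+w_{\overline{r+e_i}} .
\]
Suppose that a fraction $\nu\le5\viol(w)$ of the views is violated. By the linearity test, the table $(w_{\bar r})$ is within $C_0\nu$ of evaluation at some $c\in\cC$. The second equation then gives $w_i=c_i$ for all but a fraction $(1+2C_0)\nu$ of the indices. This proves (T2) and the bijection in (T1). The remaining requirements hold with constant $1/5$.

\paragraph{Step 2: polylogarithmic length and polynomial size.}
Let $\cC$ have distance at least $\delta$. Put $q:=\lceil\log_2N\rceil$, $r:=\lceil\log N/\log q\rceil$, $d:=rq$ and $D:=(r+2)d$. Let $\F$ be the smallest field of characteristic two with $|\F|\ge C_0D^3$. Then $|\F|=(\log N)^{O(1)}$ and $|\F|^r=N^{O(1)}$.

Choose distinct points $y^1,\dots,y^N$ in a product grid of side $q$ in $\F^r$. Let $\mathcal P$ be the space of polynomials on $\F^r$ of degree at most $d$. Interpolation gives an $\F$-linear map $c\mapsto f_c$ from $\F^N$ to $\mathcal P$ with $f_c(y^i)=c_i$. Let $\mathcal D$ be the image of the $\F$-span of $\cC$, and let $\mathcal T:\mathcal P\to\mathcal P$ be a linear map with kernel $\mathcal D$. Fix $H\subset\F$ with $|H|=d+1$. An element of $\mathcal P$ is determined by its values on $H^r$. By interpolation, there is a polynomial $Q$ of degree at most $(r+1)d$ such that
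\[
(\mathcal Tf)(x)=\sum_{b\in H^r}Q(x,b)f(b)\qquad\text{for all }f\in\mathcal P .
\]

Consider tuples $P=(f,g_0,\dots,g_r)$ of polynomials in $(x,y)\in\F^r\times\F^r$, with $\deg f\le d$ and $\deg g_j\le D$, and the identities
\begin{equation}\label{eq:ids}
\begin{gathered}
f\text{ does not depend on }x,\qquad g_0=Qf,\qquad g_r=0,\\
g_j(x,y)=\sum_{b\in H}g_{j-1}(x,y_2,\dots,y_r,b)\qquad(1\le j\le r).
\end{gathered}
\end{equation}
The recursion forces $g_r=\mathcal Tf$. So the solutions correspond bijectively and linearly to the elements $f\in\mathcal D$. Let $P_c$ be the solution with $f=f_c$.

The set $V$ consists of $[N]$ and a \emph{table}. At each point of $\F^{2r}$, the table has room for the encoding of one symbol in $\F^{r+2}$ by a binary linear code of distance at least $\delta_0$. There is one view for each $z=(x,y)$, $z'=(x',y')$ and $i\in[N]$. It has five parts, each repeated so that all have the same length. One part is the bit $w_i$. The others are the table entries on the lines
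\[
\ell_1(s)=z+sz',\qquad\ell_2(s)=(x+sx',y),\qquad\ell_3(s)=(x,y_2,\dots,y_r,s),\qquad\ell_4(s)=(0,y^i)+sz',
\]
where $s\in\F$, except that $s\ne0$ on $\ell_4$. In a random view, a random point of each line is uniform in $\F^{2r}$.

Let $\cC_t^0$ consist of the words in which the repetitions agree and each line encodes a tuple of univariate polynomials with the above degree bounds. This code has distance at least $\delta_0/10$. Let $\cC_t\subset\cC_t^0$ be defined by three further linear conditions:
\begin{itemize}
\item $f$ is constant on $\ell_2$;
\item the other identities in~\eqref{eq:ids} hold at $z=\ell_1(0)$, with the sums read from $\ell_3$;
\item the polynomial $f$ on $\ell_4$ takes the value $w_i$ at $s=0$.
\end{itemize}
Then (T3) and the inequality in (T1) hold. For each $c\in\cC$, the word consisting of $c$ and the encoded table of $P_c$ lies in $\hat\cC$.

Now let $w$ be any word, with $\nu:=\viol(w)$. In proving (T2) we may assume that $\nu$ is smaller than a constant depending on $\delta$, since all distances are at most one. Decode each table entry to a nearest symbol. An entry is at distance at least $\delta_0/2$ from the encoding of every other symbol. Hence the decoded table has expected distance $O(\nu)$ from the low-degree tuples on $\ell_1$. Apply the low-degree test separately to $f$ and to $(g_0,\dots,g_r)$. We obtain a tuple $P$ whose encoding is within $O(\nu)$ of the table.

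Replace the table by this encoding, and call the new word $w'$. Then $\wt(w+w')$ and $\viol(w')$ are $O(\nu)$. Each $w'_t$ lies in $\cC_t^0$, so it is either in $\cC_t$ or at distance at least $\delta_0/10$ from it. Thus $w'$ violates a fraction $O(\nu)$ of the views. If one of the identities~\eqref{eq:ids} failed, at least half of the views would be violated, by the Schwartz--Zippel lemma. So they all hold, and $P=P_c$ for some $c$ in the $\F$-span of $\cC$.

The condition on $\ell_4$ gives $c_i=w_i\in\F_2$ for all but a fraction $O(\nu)$ of the indices. Expand $c$ in an $\F_2$-basis of $\F$ that contains $1$. The components along the other basis elements are words of $\cC$ of weight $O(\nu)<\delta$, so they vanish. Hence $c\in\cC$ and $\dist(w,\hat\cC)=O(\nu)$. This proves (T2), and the case $\nu=0$ gives the bijection in (T1).

\paragraph{Step 3: composition.}
Take a $\beta$-tester for $\cC$ and, for each of its views $t$, a $\beta'$-tester for $\cC_t$, with $\beta,\beta'\le1$. Suppose that these inner testers have a common length and a common number of views. Identify the base variables of the $t$-th inner tester with the entries of $t$, keep its other variables separate, and list all inner views. The resulting tester satisfies (T1) with constant $\beta\beta'$ and (T3) with constant $\beta'$.

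To check (T2), take a word $w$. For each $t$, choose a closest valid word of the inner tester; it extends some $c_t\in\cC_t$. Let $e$ be the average over $t$ of the distances to these words, so that $\viol(w)\ge\beta'e$. By the inner (T1), $\E_t\wt(w_t+c_t)\le e/\beta'$. By the outer (T2), there is a valid outer word $\hat c$ with $\E_t\wt(w_t+\hat c_t)\le e/(\beta\beta')$. By the outer (T3), $c_t\ne\hat c_t$ for a fraction at most $2e/(\beta^2\beta')$ of the views. The unique valid extension of $\hat c$ is therefore within $3e/(\beta^2\beta')$ of $w$. So (T2) holds with constant $(\beta\beta')^2/3$.

\paragraph{Step 4: conclusion.}
In Steps 1 and 2, the length and the number of views depend only on $N$. Apply Step 2 to $\cC$, and compose with Step 2 applied to each $\cC_t$, which is allowed by (T3). The views now have length $\ell=(\log\log N)^{O(1)}$. Composing with Step 1 reduces the length to five and multiplies the size by $2^{O(\ell)}=N^{O(1)}$. The final constant $\beta$ depends only on $\delta$.\qed

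\end{document}
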